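\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[1]{|#1\rangle\!\langle#1|}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Un}{\mathrm{U}}
\newcommand{\eps}{\varepsilon}

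\begin{document}

\title{\Large\textbf{A Short Proof of the Optimal Query Complexity of\\ Distributed Similarity Estimation of Quantum Channels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the task in which two devices, linked only by classical communication, estimate the normalized Choi overlap $\tr[J_\cE J_\cF]/d^2$ of two unknown $d$-dimensional channels.
Zheng, Wang, Yu, Xu, and Zhang showed that, for $d\geq2$, sufficiently small additive error $\eps$, and fixed success probability in $(1/2,1)$, the worst-case number of queries per device is
\[
\Theta\!\left(\max\left\{\frac{\sqrt d}{\eps},\frac1{\eps^2}\right\}\right).
\]
We give a short, self-contained proof of this theorem.
As in their work, the lower bound allows ancillas, local quantum memory, adaptive queries, and any number of communication rounds, and the upper bound uses a non-adaptive, ancilla-free, incoherent protocol with shared randomness.
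Both directions rest on one application of the product rule to the Laplacian of the unitary group, which replaces Weingarten calculus in the lower bound and all fourth-moment calculations in the upper bound.
One identity for transcript amplitudes handles adaptivity and gives both terms of the lower bound from a single family of channels.
\end{abstract}

\tableofcontents

\section{Introduction}

Checking that two quantum processors implement the same dynamics is a basic step in cross-platform verification~\cite{elben}.
When no quantum link connects them, their outputs cannot be measured jointly, and the comparison has to be made from classical records.
Zheng \emph{et al.}~\cite{zheng} formalized this task as \emph{distributed similarity estimation of quantum channels} (DSEC) and determined its query complexity.
The purpose of this paper is to give a simpler proof of their result.

\paragraph*{Problem setup.}
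Device A can query an unknown channel $\cE$ on $\bC^d$, and device B can query an unknown channel $\cF$ on $\bC^d$.
A query is one use of the channel.
The devices share no entanglement and are restricted to local operations and classical communication (LOCC).
They must estimate $\tr[J_\cE J_\cF]/d^2$ to additive error $\eps$, where $J_\cE:=\sum_{i,j}\cE(\ket i\!\bra j)\ox\ket i\!\bra j$ is the unnormalized Choi operator.
The cost is the worst-case number of queries per device.

\paragraph*{Where the difficulty lies.}
The proof in~\cite{zheng}, which is the only proof of the full theorem that we know, has three demanding steps.
First, it compares a shared Haar-random unitary with two independent ones.
This combines a symmetric-subspace inequality with two Weingarten estimates imported from~\cite{unitarity,schuster}.
Second, it controls how often an adaptive protocol sees a weakly embedded unitary, through a query-by-query recursion followed by a truncation.
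Third, it bounds the variance of the estimator, using fourth-moment formulas from~\cite{anshu} for the measurement basis and a further fourth-moment calculation for the input.
This leads to the following question:
\begin{center}
\emph{Can the tight bound for DSEC be proved directly, without computing high Haar moments?}
\end{center}

\paragraph*{Our results.}
We show that it can.
The statement below is the main theorem of~\cite{zheng}, with $1/36$ in place of their unspecified small constant.

\paragraph*{Main theorem.}
\emph{Let $d\geq2$ and fix a success probability in $(1/2,1)$.
For $0<\eps\leq1/36$, every DSEC protocol for general channels makes $\Omega(\max\{\sqrt d/\eps,1/\eps^2\})$ queries per device, even with arbitrary ancillas, coherent adaptive access, and multi-round LOCC.
For $0<\eps<1$, a non-adaptive, ancilla-free, incoherent protocol with shared randomness solves DSEC for general channels with $\cO(\max\{\sqrt d/\eps,1/\eps^2\})$ queries per device.
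The implied constants depend only on the success probability.}

\medskip
Our proof uses two observations.
The first is that the Laplacian of $\Un(n)$ multiplies a monomial of degree $k$ by $nk$, up to $k(k-1)$ correction terms.
For the lower bound, this lets us read the Haar norm of a homogeneous polynomial approximately from its coefficients, so that Bombieri's inequality for products applies.
For the upper bound, it gives a Poincar\'e inequality, so that the fluctuation due to all random settings is bounded by taking one derivative.

The second observation concerns the isometry $W_U$ that applies a hidden unitary $U$ with amplitude $\sqrt\delta$.
For a phase $z$, the operator $W_U^\dagger W_{zU}$ is the \emph{scalar} $1-\delta+\delta z$.
Each query therefore multiplies the inner product of two runs by this number, whatever the protocol does.
Read as a fidelity, the resulting identity gives the $1/\eps^2$ bound.
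Read as a generating function, it shows that the degree in the hidden unitaries is exactly binomial, which gives the $\sqrt d/\eps$ bound with no truncation.
Table~\ref{tab:comparison} compares the two proofs.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
\textbf{Step} & \textbf{Proof in~\cite{zheng}} & \textbf{This paper}\\
\midrule
Haar comparison & Imported Weingarten estimates and a count of permutations & Product rule and one commutator (Lemmas~\ref{lem:laplace} and~\ref{lem:product})\\
Adaptivity & Recursion on coefficients, truncation, and padding of degrees & One identity (Lemma~\ref{lem:amplitude})\\
$1/\eps^2$ term & A second channel family, simulated from Choi states & The same family and the same identity\\
Variance & Separate fourth moments for bases and for inputs & One derivative and Lemma~\ref{lem:laplace}\\
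\bottomrule
\end{tabularx}
\caption{The main steps in the two proofs of the DSEC bound.}
\label{tab:comparison}
\end{table}

\paragraph*{Related works.}
Our contribution is the analysis. Its ingredients have the following sources.
\begin{enumerate}
\item \textbf{\emph{Distributed Estimation.}}
The estimator, the hard channels (up to parametrization), and the separation of degrees by random phases are taken from~\cite{zheng}.
They build on the work of Elben \emph{et al.}~\cite{elben} and Anshu, Landau, and Liu~\cite{anshu} for states.
The one-sided comparison of outcome probabilities and the shot-noise bound for collisions already appear in~\cite{anshu}.
We do not revisit the secondary results of~\cite{zheng} on collective measurements and classical shadows.

\item \textbf{\emph{Query Lower Bounds.}}
Ananth, Gulati, and Lin~\cite{ananth} also proved that shared and independent Haar unitaries are hard to distinguish under LOCC, using the twirling approximation of~\cite{schuster}.
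Viewing amplitudes as polynomials is the method of Beals \emph{et al.}~\cite{beals}.
Binomial expansions of tensor powers of isometries like $W_U$ are used for tomography lower bounds in~\cite{czy}.

\item \textbf{\emph{Polynomials on the Unitary Group.}}
The formulas for the Laplacian of matrix entries are standard~\cite{levy,dhk}, and so is the Poincar\'e inequality on $\Un(n)$; see~\cite{meckes} for stronger concentration results.
The norm comparison in Eq.~\eqref{eq:norms} also follows from the representation-theoretic results of Faraut and Kor\'anyi~\cite{fk}.
Bombieri's inequality is from~\cite{bbem}, with an earlier form in~\cite{neuberger}.
It is the rank-one case of the permutation inequality used in~\cite{zheng,ananth}.
Our proof of it is an operator form of Reznick's identity~\cite{reznick}, written with the commuting operators familiar from heterodyne detection.
We prove each of these facts in the form that we need.
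\end{enumerate}

Section~\ref{sec:prelim} sets up the model and computes the Laplacian.
Sections~\ref{sec:lower} and~\ref{sec:upper} establish the lower and upper bounds, and Section~\ref{sec:discussion} discusses the scope of the method.
The mean and variance of the estimator are derived in Appendix~\ref{app:proofs}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

We write $\Var$ for variance and $\|p-q\|_{\rm TV}=\sum_\ell\max\{q(\ell)-p(\ell),0\}$ for total variation distance.
A \emph{phase} is a complex number of modulus one.
Channels with Kraus operators $\{E_i\}$ and $\{F_j\}$ satisfy
\begin{align}
\tr[J_\cE J_\cF]=\sum_{i,j}\bigl|\tr[E_i^\dagger F_j]\bigr|^2.
\label{eq:kraus}
\end{align}
We also use the Efron--Stein inequality~\cite[Theorem~3.1]{blm}: a bounded function $f$ of independent random variables satisfies $\Var(f)\leq\sum_i\bE\,\Var_i(f)$, where $\Var_i$ is the variance in the $i$th variable alone.

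\subsection{Channel Learning Models}
\label{sec:model}

\paragraph*{Incoherent access.}
Each output of the channel is measured before the next query.
Our upper bound uses this model, with no ancillas and with all settings drawn in advance from shared randomness.

\paragraph*{Coherent access.}
For the lower bound, a protocol is a rooted tree, started in a pure product state of two arbitrarily large local memories.
At each internal node, one device either queries its oracle on one of its registers, or applies a local instrument and announces the outcome.
The leaf $\ell$ determines the estimate.
Private and shared randomness are special cases of instruments.

Extra information can be ignored, so we make three assumptions without loss of generality.
Each outcome of an instrument has a single Kraus operator.
Each device makes exactly $T$ queries on every path, using dummy queries if needed.
Finally, each device ends by measuring its whole memory in an orthonormal basis, so that the unnormalized state at a leaf is a complex number, the \emph{amplitude} of that leaf.

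For continuous outcomes, sums over outcomes are read as integrals.
None of our estimates depends on the depth of the tree, so protocols that halt only almost surely are covered by taking limits.

\subsection{Haar Measure and the Laplacian}

A Haar-random unitary satisfies $\bE|\tr U|^2=1$.
For a Haar-random state $\ket\psi\in\bC^d$, matrices $A,B$, and a density matrix $\rho$, we have~\cite{mele}
\begin{align}
\bE\,\bra\psi A\ket\psi\bra\psi B\ket\psi=\frac{\tr[A]\tr[B]+\tr[AB]}{d(d+1)},
\qquad
\bE\,\bra\psi\rho\ket\psi^3\leq\frac{6}{d(d+1)(d+2)}.
\label{eq:moments}
\end{align}
The second relation is an equality for pure $\rho$ and follows in general by convexity.

Let $U=(u_{ai})$ be Haar-random in $\Un(n)$, and set $\|f\|^2:=\bE|f(U)|^2$ and $\partial_{ai}:=\partial/\partial u_{ai}$.
A \emph{form} is a homogeneous polynomial in the entries $u_{ai}$, with no conjugated entries.
Forms of different degrees are orthogonal, because $zU$ is distributed as $U$ for every phase $z$.

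For skew-Hermitian $X$, let $D_Xf(U):=\frac{d}{dr}f(e^{rX}U)|_{r=0}$.
With $X$ running over a Hilbert--Schmidt orthonormal basis of the skew-Hermitian matrices, define
\[
\nabla f\cdot\nabla g:=\sum_XD_Xf\,D_Xg,\qquad
|\nabla f|^2:=\nabla f\cdot\nabla\bar f,\qquad
\Delta:=-\sum_XD_X^2 .
\]
Haar invariance gives $\bE D_Xf=0$, and hence $\bE[\bar f\,\Delta g]=\bE[\nabla\bar f\cdot\nabla g]$.
In particular, $\Delta$ is self-adjoint.
Part~(a) of the next lemma is used for the lower bound, and part~(b) for the upper bound.

\begin{lemma}
\label{lem:laplace}
\textup{(a)} Every form $P$ of degree $k$ satisfies
\[
k(n-k+1)\|P\|^2\leq\sum_{a,i}\|\partial_{ai}P\|^2\leq k(n+k-1)\|P\|^2.
\]
\textup{(b)} Every real-valued polynomial $f$ of total degree at most $n$ in the entries of $U$ and their conjugates satisfies $\Var(f)\leq\bE|\nabla f|^2/n$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:laplace}]
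The matrices $X$ are also an orthonormal basis of $\bC^{n\times n}$, so $\sum_XX_{ac}\overline{X_{be}}=\delta_{ab}\delta_{ce}$.
Together with $D_Xu_{ai}=\sum_cX_{ac}u_{ci}$, $X^\dagger=-X$, and $U^\dagger U=I$, this gives
\begin{align}
\Delta u_{ai}=n\,u_{ai},\qquad
\nabla u_{ai}\cdot\nabla u_{bj}=-u_{bi}u_{aj},\qquad
\nabla u_{ai}\cdot\nabla\bar u_{bj}=\delta_{ab}\delta_{ij},
\label{eq:entries}
\end{align}
as well as the conjugate identities.
If each of $x_1,\dots,x_k$ is an entry or a conjugated entry, the product rule yields
\begin{align}
\Delta(x_1\cdots x_k)=nk\,x_1\cdots x_k-\sum_{r\neq s}(\nabla x_r\cdot\nabla x_s)\prod_{t\neq r,s}x_t .
\label{eq:leibniz}
\end{align}
By Eq.~\eqref{eq:entries}, each of the $k(k-1)$ ordered pairs $(r,s)$ contributes either one monomial of degree $k$ with coefficient $1$, or a term of lower degree.
Read as a map on formal polynomials, Eq.~\eqref{eq:leibniz} is therefore block triangular with respect to degree.
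Its degree-$k$ diagonal block is $nkI$ plus a nonnegative matrix with column sums at most $k(k-1)$, so the eigenvalues of this block satisfy
\begin{align}
|\lambda-nk|\leq k(k-1).
\label{eq:disc}
\end{align}
Passing from formal polynomials to functions on $\Un(n)$ takes a quotient, which cannot create eigenvalues or increase their multiplicities.

For (a), $\Delta$ maps forms of degree $k$ to forms of degree $k$.
Since it is self-adjoint, Eq.~\eqref{eq:disc} shows that $\bE|\nabla P|^2=\bE[\bar P\Delta P]$ lies within $k(k-1)\|P\|^2$ of $nk\|P\|^2$.
The chain rule and the last identity in Eq.~\eqref{eq:entries} give $|\nabla P|^2=\sum_{a,i}|\partial_{ai}P|^2$.

For (b), the block $k=0$ contributes the eigenvalue $0$ once, with the constants as eigenfunctions.
Every other eigenvalue of $\Delta$ in degree at most $n$ comes from a block with $1\leq k\leq n$, and so is at least $k(n-k+1)\geq n$.
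Hence $\bE|\nabla f|^2=\bE[f\Delta f]\geq n\|f-\bE f\|^2$.
\end{proof}

\section{Lower Bound}
\label{sec:lower}

In this section we define the hard channels, describe the amplitudes of an arbitrary protocol that queries them, and derive both terms of the lower bound.
One inequality for polynomials is deferred to Section~\ref{sec:technical}.

Let $n:=\lfloor d/2\rfloor\geq d/3$ and $0<\delta\leq1$.
Write $\bC^d=\bC^n\oplus\bC^n\oplus\bC^{d-2n}$, and let $\Pi$ be the projector onto the first summand.
For $U\in\Un(n)$, define an isometry $W_U$ from the first summand into $\bC^d$ by
\begin{align}
W_Ux:=\bigl(\sqrt{1-\delta}\,x,\ \sqrt\delta\,Ux,\ 0\bigr),
\qquad\text{so that}\qquad
W_U^\dagger W_V=(1-\delta)I+\delta\,U^\dagger V.
\label{eq:isometry}
\end{align}
Let $\cE_U$ be the channel on $\bC^d$ with Kraus operators $W_U\Pi$ and $I-\Pi$, and put $\tau:=\tr[U^\dagger V]/n$.
The cross terms in Eq.~\eqref{eq:kraus} vanish, leaving
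\begin{align}
\tr[J_{\cE_U}J_{\cE_V}]=(d-n)^2+n^2|1-\delta+\delta\tau|^2=(d-n)^2+n^2(1-\delta)^2+n^2\delta\gamma,
\label{eq:overlap}
\end{align}
where
\[
\gamma:=2(1-\delta)\operatorname{Re}\tau+\delta|\tau|^2 .
\]
Thus a DSEC protocol with error $\eps$ estimates $\gamma$ with error at most $9\eps/\delta$.

A device can simulate $\cE_U$ by measuring $\{\Pi,I-\Pi\}$ and applying $W_U$ on the first outcome.
It therefore suffices to consider protocols that make $T$ queries to each of the isometries $W_U$ and $W_V$, in the form described in Section~\ref{sec:model}.

\subsection{Coherent Access}

The following lemma contains everything that we need to know about such a protocol.

\begin{lemma}
\label{lem:amplitude}
The amplitude of each leaf $\ell$ factors as $\alpha_\ell(U,V)=P_\ell(U)Q_\ell(V)$, where $P_\ell$ and $Q_\ell$ are sums of forms of degree at most $T$.
For all phases $z,w$,
\begin{align}
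\sum_\ell\overline{\alpha_\ell(U,V)}\,\alpha_\ell(zU,wV)=(1-\delta+\delta z)^T(1-\delta+\delta w)^T .
\label{eq:identity}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:amplitude}]
Along the path to $\ell$, device A applies fixed Kraus operators and $T$ copies of $W_U$, whose entries are affine in those of $U$.
Device B does the same with $W_V$.
The initial state is a product, so the amplitude factors as claimed.

Now run the protocol on $(U,V)$ and on $(zU,wV)$, and label each node by the inner product of the two unnormalized states there.
The root has label $1$.
At an instrument $\{K_j\}$, the labels of the children add up to that of the parent, since $\sum_jK_j^\dagger K_j=I$.
By Eq.~\eqref{eq:isometry}, a query multiplies the label by $1-\delta+\delta z$ if A makes it, and by $1-\delta+\delta w$ if B makes it.
Hence, by induction from the leaves, if A has $i$ queries left at a node and B has $j$, then the labels of the leaves below it add up to $(1-\delta+\delta z)^i(1-\delta+\delta w)^j$ times its label.
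At the root this is Eq.~\eqref{eq:identity}.
\end{proof}

The dimension dependence comes from the following problem.

\begin{problem}[Distinguishing Problem]
\label{pro:test}
Let $U$ be Haar-random in $\Un(n)$.
Given queries to $W_U$ on device A and to $W_V$ on device B, decide between two cases:
\begin{enumerate}
\item $V=zU$, where $z$ is an independent uniform phase;
\item $V$ is Haar-random and independent of $U$.
\end{enumerate}
\end{problem}

\begin{lemma}
\label{lem:tv}
For a protocol with $T$ queries per device, the averaged leaf distributions $p_1,p_2$ in the two cases of Problem~\ref{pro:test} satisfy $\|p_1-p_2\|_{\rm TV}\leq4T^2\delta^2/n$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
Split $P_\ell=\sum_sP_{\ell,s}$ and $Q_\ell=\sum_tQ_{\ell,t}$ into forms of degrees $s$ and $t$.
In Case~1, averaging over $z$ removes the cross terms between different values of $t$.
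Orthogonality of forms of different degrees removes all remaining cross terms in both cases, so
\[
p_1(\ell)=\sum_{s,t}\|P_{\ell,s}Q_{\ell,t}\|^2,
\qquad
p_2(\ell)=\sum_{s,t}\mu(\ell,s,t),
\qquad
\mu(\ell,s,t):=\|P_{\ell,s}\|^2\|Q_{\ell,t}\|^2 .
\]
Set $w=z$ in Eq.~\eqref{eq:identity} and average over independent $U,V$.
This gives, for every phase $z$,
\[
\sum_{\ell,s,t}\mu(\ell,s,t)\,z^{s+t}=(1-\delta+\delta z)^{2T}.
\]
In other words, $\mu$ is a probability distribution under which $k:=s+t$ is binomial with parameters $2T$ and $\delta$.

Lemma~\ref{lem:product} below states that $\|P_{\ell,s}Q_{\ell,t}\|^2\geq(1-k(k-1)/n)\,\mu(\ell,s,t)$ for all $s,t$.
Therefore
\[
\sum_\ell\max\{p_2(\ell)-p_1(\ell),0\}
\leq\sum_{\ell,s,t}\mu(\ell,s,t)\,\frac{k(k-1)}n
=\frac{2T(2T-1)\delta^2}{n}.\qedhere
\]
\end{proof}

\subsection{Lower Bound for DSEC}

Taking the median of a constant number of runs raises any fixed success probability above $1/2$ to $9/10$.
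The next theorem therefore gives the first half of the main theorem.

\begin{theorem}
\label{the:lower}
Let $d\geq2$ and $0<\eps\leq1/36$.
If an LOCC protocol with coherent access and $T$ queries per device solves DSEC for all pairs of channels with probability at least $9/10$, then
\[
T\geq\frac1{625}\max\left\{\frac{\sqrt d}{\eps},\frac1{\eps^2}\right\}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{the:lower}]
We use the channels $\cE_U$ with two choices of $\delta$.

\paragraph*{The accuracy term.}
Take $\delta=1/2$, so that the protocol estimates $\gamma$ within $18\eps$.
Choose $\theta\in(0,\pi/2)$ with $\sin\theta=20\eps$, and let $U=I$ and $V_\pm=ie^{\pm i\theta}I$.
Then $\gamma=1/2\mp20\eps$, so comparing the estimate with $1/2$ identifies the sign with probability at least $9/10$.
The two leaf distributions are thus at total variation distance at least $4/5$.

By Eq.~\eqref{eq:identity} with $z=1$ and $w=e^{2i\theta}$, the inner product of the two unit vectors $(\alpha_\ell(I,V_\pm))_\ell$ has modulus $\cos^T\theta$.
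The trace distance of these pure states bounds the total variation distance, so
\[
\frac45\leq\sqrt{1-\cos^{2T}\theta}\leq\sqrt T\sin\theta=20\eps\sqrt T.
\]
Hence $T\geq1/(625\eps^2)$.
This proves the theorem for $d\leq25$, where $\sqrt d\leq1/\eps$.

\paragraph*{The dimension term.}
Let $d\geq26$, so that $n\geq13$.
Take $\delta=36\eps$, so that the protocol estimates $\gamma$ within $1/4$.
Run it on Problem~\ref{pro:test}, and consider the event that the estimate of $\gamma$ is at least $3/4$.

In Case~1 we have $\tau=z$, so $\gamma\geq1$ whenever $\operatorname{Re}z\geq1/2$.
The event therefore has probability at least $\frac13\cdot\frac9{10}=\frac3{10}$.
In Case~2, the bound $\gamma\leq2|\tau|$ shows that the event requires either a failed estimate or $|\tau|\geq1/4$.
Since $\bE|\tau|^2=1/n^2$, Markov's inequality bounds its probability by $\frac1{10}+\frac{16}{n^2}\leq\frac2{10}$.
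Lemma~\ref{lem:tv} now gives
\[
\frac1{10}\leq\frac{4T^2(36\eps)^2}{n},
\qquad\text{and so}\qquad
T\geq\frac{\sqrt{d/30}}{72\,\eps}\geq\frac{\sqrt d}{400\,\eps}.\qedhere
\]
\end{proof}

\subsection{Technical Lemma}
\label{sec:technical}

\begin{lemma}
\label{lem:product}
If $P$ and $Q$ are forms on $\Un(n)$ of degrees $s$ and $t$, and $k=s+t$, then
\[
\|PQ\|^2\geq\left(1-\frac{k(k-1)}n\right)\|P\|^2\|Q\|^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
We may assume $k\leq n$, since otherwise the right-hand side is at most zero.
Let $[\,\cdot\,]$ denote the Fock norm on polynomials, in which monomials are orthogonal and $\bigl[\prod_ju_j^{e_j}\bigr]^2=\prod_je_j!$.
Here the single index $j$ runs over the matrix positions.
For this norm, $\partial/\partial u_j$ is the adjoint of multiplication by $u_j$.

\paragraph*{Comparison of the two norms.}
For a form $R$ of degree $r$, Euler's identity $\sum_ju_j\partial_jR=rR$ gives $\sum_j[\partial_jR]^2=r[R]^2$.
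The two norms agree on constants, so Lemma~\ref{lem:laplace}(a) and induction on $r\leq n$ yield
\begin{align}
\|R\|^2\prod_{i=0}^{r-1}(n-i)\leq[R]^2\leq\|R\|^2\prod_{i=0}^{r-1}(n+i).
\label{eq:norms}
\end{align}

\paragraph*{Bombieri's inequality.}
We show that $[PQ]\geq[P][Q]$.
Introduce a second set of variables $v_j$, and extend the Fock norm to polynomials in $u$ and $v$.
The operators $u_j+\partial/\partial v_j$ and their adjoints $v_j+\partial/\partial u_j$ all commute, because the commutators $-1$ and $+1$ cancel.
Hence $N:=P(u+\partial/\partial v)$ commutes with its adjoint $N^\dagger=P^*(v+\partial/\partial u)$, where $P^*$ is $P$ with conjugated coefficients.
It follows that $[NQ]=[N^\dagger Q]$.
For $Q=Q(u)$ we have
\[
NQ=P(u)Q(u),\qquad N^\dagger Q=P^*(v)Q(u)+(\text{terms of degree less than $s$ in $v$}).
\]
The two parts of $N^\dagger Q$ are orthogonal, so $[PQ]\geq[P^*(v)Q(u)]=[P][Q]$.

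\paragraph*{Conclusion.}
Apply the upper bound in Eq.~\eqref{eq:norms} to $PQ$, and the lower bound to $P$ and $Q$.
The powers of $n$ cancel, and we obtain
\[
\|PQ\|^2\geq\frac{\prod_{i=0}^{s-1}(1-i/n)\prod_{i=0}^{t-1}(1-i/n)}{\prod_{i=0}^{k-1}(1+i/n)}\,\|P\|^2\|Q\|^2
\geq\prod_{i=0}^{k-1}\left(1-\frac in\right)^2\|P\|^2\|Q\|^2 .
\]
The last product is at least $1-2\sum_{i<k}i/n=1-k(k-1)/n$.
\end{proof}

\section{Upper Bound}
\label{sec:upper}

We now analyze the incoherent estimator of~\cite{zheng}, one round of which is shown in Algorithm~\ref{alg:round}.
It counts collisions between the outcomes of the two devices in a common random basis.
This is done once with equal inputs ($j=1$) and once with independent inputs ($j=2$).

\begin{algorithm}[ht]
\caption{One Round of DSEC with \textbf{Incoherent Access}~\cite{zheng}}
\label{alg:round}
\KwInput{$2m$ queries to each of the channels $\cE$ and $\cF$ on $\bC^d$.}
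\KwOutput{an unbiased estimate of $\tr[J_\cE J_\cF]/d^2$.}
\For{$j=1,2$}{
Draw fresh independent Haar-random $S_0,S_1,S_2\in\Un(d)$ from the shared randomness.\;
Device A prepares $S_1\ket0$, applies $\cE$ and then $S_0$, and measures in the computational basis. It does this $m$ times and obtains $a_1,\dots,a_m$.\;
Device B does the same with the input $S_j\ket0$ and the channel $\cF$, and obtains $b_1,\dots,b_m$.\;
Set $\tilde c:=m^{-2}\sum_{r,s=1}^m\mathbf 1(a_r=b_s)$ and $\tilde x_j:=(d+1)\tilde c-1$.\;
}
Return $\tilde\omega:=\frac{d+1}{d}\,\tilde x_1-\tilde x_2$.\;
\end{algorithm}

The following lemma is proved in Appendix~\ref{app:proofs}.

\begin{lemma}
\label{lem:estimator}
For $d\geq2$, arbitrary channels $\cE,\cF$, and $j=1,2$,
\[
\bE\,\tilde\omega=\frac{\tr[J_\cE J_\cF]}{d^2},
\qquad
\Var(\tilde x_j)\leq\frac{3d}{m^2}+\frac{12}m+\frac{288}d .
\]
\end{lemma}

\begin{theorem}
\label{the:upper}
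Let $d\geq2$ and $0<\eps,\eta<1$.
Averaging independent rounds of Algorithm~\ref{alg:round}, with a suitable $m$, solves DSEC for arbitrary channels with probability at least $1-\eta$ and $\cO(\eta^{-1}\max\{\sqrt d/\eps,1/\eps^2\})$ queries per device.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{the:upper}]
Take $m=\min\{d,\lceil\sqrt d/\eps\rceil\}$.
Since $m\leq d$, Lemma~\ref{lem:estimator} gives $\Var(\tilde x_j)\leq303d/m^2$.
The variables $\tilde x_1,\tilde x_2$ are independent and $(d+1)/d\leq3/2$, so $\Var(\tilde\omega)\leq1000d/m^2$.
By Chebyshev's inequality, $K=\lceil1000d/(\eta m^2\eps^2)\rceil$ rounds suffice.
The number of queries per device is
\[
2mK\leq2m+\frac{2000\,d}{\eta m\eps^2}\leq\frac{4\sqrt d}\eps+\frac{2000}\eta\max\left\{\frac{\sqrt d}\eps,\frac1{\eps^2}\right\}.\qedhere
\]
\end{proof}

The protocol is non-adaptive, ancilla-free, and incoherent, so Theorems~\ref{the:lower} and~\ref{the:upper} together prove the main theorem.
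The mean and variance of $\tilde\omega$ depend only on moments of the settings up to order four.
The guarantee therefore also holds when the bases and inputs are drawn from unitary and state $4$-designs, as in~\cite{zheng}.

\section{Discussion}
\label{sec:discussion}

We have derived the tight query complexity of DSEC from the Laplacian formula in Eq.~\eqref{eq:leibniz} and the amplitude identity in Eq.~\eqref{eq:identity}.
The shared-versus-independent problem for Haar unitaries needs no separate treatment.
At $\delta=1$, the isometry $W_U$ is $U$ followed by a fixed embedding and the phase $z$ is unobservable, so Lemma~\ref{lem:tv} recovers the $\cO(T^2/n)$ bound of~\cite{zheng,ananth}.

The method has two limits.
First, the hard channels are not unitary, so it does not determine the dependence on $\eps$ under a unitarity promise, a question raised in~\cite{zheng}.
Second, Lemma~\ref{lem:product} concerns polynomials without conjugated entries.
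It does not cover queries to $U^\dagger$, which lie outside the DSEC model but are of interest in~\cite{ananth}.

\appendix
\section{Detailed proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:estimator}]
Fix $j\in\{1,2\}$.
Given the settings $S=(S_0,S_1,S_2)$, let $\rho$ and $\sigma$ be the outputs of $\cE$ and $\cF$, and define
\[
p_a:=\bra aS_0\rho S_0^\dagger\ket a,\qquad
q_a:=\bra aS_0\sigma S_0^\dagger\ket a,\qquad
g:=\sum_ap_aq_a,\qquad
h:=\sum_a(p_a^2q_a+p_aq_a^2).
\]
Then $\bE[\tilde c\mid S]=g$.
Each $S_0^\dagger\ket a$ is a Haar-random state, and $h\leq\sum_a(p_a^3+q_a^3)$.
Hence Eq.~\eqref{eq:moments} gives
\begin{align}
\bE_{S_0}\,g=\frac{1+\tr[\rho\sigma]}{d+1}\leq\frac2{d+1},
\qquad
\bE\,h\leq\frac{12}{(d+1)^2}.
\label{eq:gh}
\end{align}

\paragraph*{Expectation.}
By Eq.~\eqref{eq:gh}, $\bE\,\tilde x_j=\bE\tr[\rho\sigma]$.
For independent inputs, this gives $\bE\,\tilde x_2=\tr[\cE(I)\cF(I)]/d^2$.
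For equal inputs, Eqs.~\eqref{eq:kraus} and~\eqref{eq:moments} give
\[
\bE\,\tilde x_1=\sum_{i,l}\bE_\psi\bigl|\bra\psi E_i^\dagger F_l\ket\psi\bigr|^2
=\frac{\tr[J_\cE J_\cF]+\tr[\cE(I)\cF(I)]}{d(d+1)} .
\]
It follows that $\bE\,\tilde\omega=\tr[J_\cE J_\cF]/d^2$.

\paragraph*{Variance from the shots.}
Condition on $S$.
Each indicator $\mathbf 1(a_r=b_s)$ has variance at most $g$, and indicators that share neither index are independent.
At most $m^3$ ordered pairs of indicators share only $r$, and each has covariance at most $\sum_ap_aq_a^2$.
The same count holds for pairs that share only $s$, with covariance at most $\sum_ap_a^2q_a$.
Therefore
\begin{align}
\Var(\tilde c\mid S)\leq\frac g{m^2}+\frac hm .
\label{eq:shots}
\end{align}

\paragraph*{Variance from the settings.}
The same quantity $h$ controls the gradient of $g$.
Let $M$ be a Stinespring isometry of $\cE$, and write
\[
\xi:=(S_0\ox I)\,M\,S_1\ket0=\sum_a\ket a\ox\xi_a,\qquad\text{so that}\qquad p_a=|\xi_a|^2,
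\]
where $|\cdot|$ is the Euclidean norm.
Replace any one $S_i$ by $e^{rX}S_i$, with $X$ skew-Hermitian of Hilbert--Schmidt norm one, and let a dot denote the derivative at $r=0$.
Then $|\dot\xi|\leq1$, because $X$ is a contraction and the other factors are isometries.
By Cauchy--Schwarz,
\[
\Bigl|\sum_a\dot p_aq_a\Bigr|\leq2\sum_aq_a\sqrt{p_a}\,|\dot\xi_a|\leq2\Bigl(\sum_ap_aq_a^2\Bigr)^{1/2}.
\]
The same argument for $\cF$ bounds $|\sum_ap_a\dot q_a|$ by $2(\sum_ap_a^2q_a)^{1/2}$, so $\dot g^2\leq8h$.
Maximizing over $X$ shows that $|\nabla g|^2\leq8h$ in each of the three variables $S_i$.

In each $S_i$ and its conjugate, $g$ is a polynomial of degree at most $4$.
For $d\geq4$, the Efron--Stein inequality and Lemma~\ref{lem:laplace}(b) with $n=d$ therefore give
\begin{align}
\Var(g)\leq3\cdot\frac{8\,\bE h}{d}\leq\frac{288}{d(d+1)^2}.
\label{eq:settings}
\end{align}
For $d\leq3$, the final bound holds trivially because $0\leq g\leq1$.

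Finally, the law of total variance and Eqs.~\eqref{eq:gh}--\eqref{eq:settings} give
\[
\Var(\tilde x_j)=(d+1)^2\bigl(\bE\,\Var(\tilde c\mid S)+\Var(g)\bigr)\leq\frac{2(d+1)}{m^2}+\frac{12}m+\frac{288}d,
\]
and $2(d+1)\leq3d$ for $d\geq2$.
\end{proof}

\end{document}
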